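# Separating network spillovers from common factors: the limiting minimax risk in Gaussian vector autoregressions on unobserved graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The components of a large panel of time series may move together because they influence one another or because they respond to common factors. We determine how well these causes can be separated when neither the network nor the factors are observed. The panel is the sum of a bounded number of factors, with delocalised loadings and arbitrary paths, and a stable Gaussian VAR(1) with weakly cross-correlated innovations of unknown covariance. The VAR acts along a directed graph on $N$ vertices with degrees at most $d=N^{\alpha+o(1)}$, $0<\alpha<1$, positive weights at most $b/d$, and few four-cycles. This covers stochastic block models with vanishing connection probabilities. Given $T=d^{\gamma+o(1)}$ observations, where $2-2/k<\gamma<2-2/(k+1)$ for an integer $k\ge1$, the minimax absolute error for the average spillover converges to exactly $b/(2k^2)$. If all edges carry the same unknown weight, uniformly consistent estimation is possible for $\gamma>4/3$ and impossible for $\gamma<4/3$, whereas detecting a single edge takes order $d^2$ observations. The upper bounds are attained in polynomial time. The lower bounds already hold for Erdős–Rényi graphs and one market factor.

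## 1 Introduction

Co-movement in a panel of time series $\{(Y_{1,t},\dots,Y_{N,t})'\}$ has two standard explanations. The series may load on a few common factors, or they may affect one another along the edges of a network. The distinction matters, because a shock to one series spreads to the others only in the second case.

Martin et al. (2024) introduced the Network Informed Restricted Vector Autoregression (NIRVAR), whose coefficient matrix is the weighted adjacency matrix of an unobserved stochastic block model (SBM). They observed that replacing this matrix by its expectation turns the model into a factor model. They also proposed adding common factors in order to isolate the interactions due to the network, and developed that proposal in Martin et al. (2025). Taken together, these two points pose a problem. If a network looks like a factor on average, can its strength be measured once factors are allowed?

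We answer this question for the *average spillover* $\tau$, the mean over vertices of the total weight placed on other series. We consider Gaussian VARs on graphs with few four-cycles, polynomially growing degrees at most $d\ll N$, and positive weights at most $b/d$. The factors have delocalised loadings, and the innovations are weakly cross-correlated with unknown covariance. Definition 3.1 gives the precise conditions.

An edge has weight at most $b/d$ and the standard error of a coefficient is of order $T^{-1/2}$, so individual edges are invisible when $T\ll d^2$. The sum of all weights is masked by the factors. We show that the higher power sums of the weights survive factor removal, and that they become estimable one at a time. The $k$-th appears at $T=d^{2-2/k}$, up to logarithmic factors. Between two consecutive thresholds, the minimax error for $\tau$ converges to the constant $b/(2k^2)$.

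The simplest case illustrates the result. Take one random graph with degrees close to $d$ and weights $b/(2d)$, and another with degrees close to $d/4$ and weights $b/d$. Their spillovers are $b/2$ and $b/4$. With one market factor and suitable innovation variances, no test distinguishes them if $T\ll d^{4/3}$. Just above $d^{4/3}$, a ratio of two U-statistics recovers the spillover of either graph. When $d\ll N^{3/4}$, this threshold is smaller than the number of series.

Section 2 collects background, and Section 3 defines the model. Section 4 constructs the estimator, Section 5 states the results, and Section 6 discusses their scope. All proofs are in the supplementary material that follows the references.

### 1.1 Related literature

Confounding between interaction and common shocks is part of the reflection problem of Manski (1993). Graham (2008) resolves it through variance restrictions across known groups. With an unknown network, de Paula et al. (2019) establish identification for fixed $N$, including under common shocks. Jung and Liu (2023) and Boot and Juodis (2026) test for peer effects without specifying the network. The link between network autoregressions and factor models is examined by Chen et al. (2023) and Mlikota (2026).

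Factor-adjusted sparse models are studied by Fan et al. (2023), Miao et al. (2023) and Barigozzi et al. (2024). Their methods resolve individual coefficients at a noise level of at least $\{(\log N)/T\}^{1/2}$. In our setting this requires $T$ of order at least $d^2\log N$.

In models without common factors, some features of an unobserved graph can be learned without its edges. Delattre and Fournier (2016) estimate the edge density of a Hawkes network, and Chevallier and Ost (2024) recover communities from binary time series. Martin et al. (2026) prove community recovery for NIRVAR from the sample covariance matrix.

Our proofs use several existing ideas. The duality between polynomial approximation and moment matching is due to Lepski et al. (1999) and was developed by Cai and Low (2011) and Wu and Yang (2019). Carpentier et al. (2021) use Chebyshev polynomials to separate a common location from one-sided effects in a Gaussian sequence model, which is the closest static analogue of our problem. A hierarchy of sample sizes for successive moments appears in Kong and Valiant (2017). Regression on factor proxies follows Pesaran (2006). Matching the variance of the response in a lower bound is familiar from sparse regression (Ingster et al., 2010), and coordinatewise replacement goes back to Lindeberg (see Chatterjee, 2006).

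To our knowledge, the thresholds and limiting risks obtained here are new. The main technical contribution is Proposition 5.5, a moment-matching bound in total variation for a single VAR trajectory. There the regressors themselves depend on the random coefficients, and $T$ may be far smaller than $N$.

## 2 Background and notation

For $k\ge1$, let $\mathcal V_k$ be the span of $1,x^2,\dots,x^k$, that is, the polynomials of degree at most $k$ with no linear term. For continuous $g$ on $[0,1]$, define
$$
E_k(g)=\min_{P\in\mathcal V_k}\ \max_{0\le x\le1}|g(x)-P(x)|.
$$
Let $\mathcal T_k$ be the Chebyshev polynomial, so that $\mathcal T_k(\cos\vartheta)=\cos k\vartheta$. The following lemma is a form of Markov's inequality for polynomials.

**Lemma 2.1.** *For $g(x)=x$ we have $E_k(g)=1/(2k^2)$, attained by*
$$
P_k(x)=x+\mathcal T_k(1-2x)/(2k^2).
$$
*There are probability measures $\mu_0,\mu_1$ on $[0,1]$ whose moments of orders $2,\dots,k$ agree and whose means differ by $1/k^2$. Their supports are disjoint and contain respectively $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ non-zero points.*

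We use three standard facts, where TV denotes total variation distance.

**(F1)** If $\Omega_0\succeq cI$, then $\mathrm{TV}\{\mathcal N(0,\Omega_0),\mathcal N(0,\Omega_1)\}\le C\|\Omega_1-\Omega_0\|_F$, with $C$ depending only on $c$ (Devroye et al., 2018).

**(F2)** Let $q$ be fixed and $n/m\to0$. Then $\sqrt m$ times a $q\times n$ corner of an $m\times m$ Haar orthogonal matrix is within $o(1)$ in TV of a matrix of independent standard normals (Diaconis et al., 1992; Jiang and Ma, 2019).

**(F3)** Let $\Xi$ have $n$ independent $\mathcal N(0,\Omega)$ columns. With probability at least $1-2e^{-n}$,
$$
\|\Xi'\Xi-\mathrm{tr}(\Omega)I\|\le C\|\Omega\|\{\sqrt{n\,\mathrm{rk}(\Omega)}+n\}.
$$
This is the Hanson–Wright inequality applied on a net (Vershynin, 2018, Sections 4.4 and 6.2).

### 2.1 Notation

A prime denotes transposition and $\odot$ the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Row $i$ of $M$ is $M_{i,:}$, the matrix $M^\circ$ is $M$ with its diagonal set to zero, and $\mathbf 1$ is the vector of ones. Limits are taken as $N\to\infty$, and inequalities are asserted for large $N$. Constants $c,C>0$ may change between lines. They do not depend on $N$ or on the unknown parameters.

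## 3 Model

Fix $0<b<\rho<1$, $\kappa\ge2$, an integer $r\ge1$ and $\alpha\in(0,1)$. Throughout,
$$
d=N^{\alpha+o(1)},\qquad w=b/d.
$$
Fix also a sequence $\delta_N\to0$ such that $d/N+1/d=o(\delta_N)$.

**Definition 3.1 (Network VAR with common factors).** We observe $Y_1,\dots,Y_T\in\mathbb R^N$, where
$$
Y_t=\Lambda f_t+X_t,\qquad X_t=\Phi X_{t-1}+\epsilon_t,\qquad \Phi=D+W,\qquad W=A\odot\tilde\Phi .
$$
The process $X_t$ is stationary, the $\epsilon_t$ are independent $\mathcal N(0,\Sigma)$, the matrix $D$ is diagonal, and $A$ is a directed adjacency matrix with zero diagonal. The class $\mathcal P$ consists of all $(\Phi,\Sigma,\Lambda,f_1,\dots,f_T)$ satisfying the following conditions.

- **(A1)** Each row and column of $A$ has at most $d$ ones, $0<\tilde\Phi_{ij}\le w$, and $|D_{ii}|\le\rho-b$.
- **(A2)** $\mathrm{tr}\{(AA')^2\}\le\delta_NNd^3$.
- **(A3)** $\Sigma\succeq\kappa^{-1}I$, the absolute row sums of $\Sigma$ are at most $\kappa$, and $|\Sigma_{ij}|\le\kappa/d$ for $i\ne j$.
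- **(A4)** $\Lambda$ has at most $r$ columns, $\Lambda'\Lambda=NI$, and $\|\Lambda_{i,:}\|^2\le\kappa r$ for all $i$. The $f_t$ are arbitrary deterministic vectors.

For $s\ge1$, the subclass $\mathcal P_s$ requires in addition that the edge weights take at most $s$ distinct values, which are unknown.

The bounds $b$, $d$ and $r$ are known. The factors may be strong, weak or non-stationary, and no eigengap is assumed. Random factors independent of $X$ are covered by conditioning.

**Remark 1.** Condition (A2) asks only that the four-cycle count be a vanishing fraction of its maximum $Nd^3$. Suppose that edges are independent with probabilities at most $p_{\max}$, and that all expected in-degrees and out-degrees are at most $\{1-1/(2\log N)\}d$. The degree bound then holds with probability tending to one, by Chernoff's inequality. Separating the terms with $i=i'$ or $j=j'$ gives
$$
\mathbb E\sum_{i,i',j,j'}A_{ij}A_{i'j}A_{ij'}A_{i'j'}\le Nd^3(p_{\max}+4/d).
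$$
So (A2) holds with probability tending to one if $p_{\max}=o(\delta_N)$. Since $\delta_N$ may decrease arbitrarily slowly, this covers directed SBMs and random dot product graphs with vanishing connection probabilities.

Our main target is
$$
\tau=\frac1N\sum_{i\ne j}\Phi_{ij}\in[0,b].
$$
More generally, let $\mu_\Phi$ be the probability measure on $[0,1]$ that puts mass $1/(Nd)$ at $W_{ij}/w$ for each edge, and the remaining mass at zero. Its moments are
$$
m_h=\frac{1}{Ndw^h}\sum_{i\ne j}W_{ij}^h,\qquad h\ge1,
$$
so that $\tau=bm_1$. For a functional $\psi$ and a class $\mathcal C$, the minimax risk is
$$
\mathcal R(\psi,\mathcal C)=\inf_{\hat\psi}\sup_{\mathcal C}\mathbb E|\hat\psi-\psi|,
$$
where the infimum is over all estimators, possibly randomised.

## 4 Estimation

Fix $k\ge2$. We estimate $m_2,\dots,m_k$ and then extrapolate to $m_1$.

### 4.1 Thinning and rotation

Set
$$
q=2r,\qquad L=\lceil\log^2N\rceil,\qquad m=\lfloor\min(T,N^2)/L\rfloor,\qquad n=\lfloor m/\log N\rfloor.
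$$
Form the $2N\times m$ matrix with columns $(Y_{tL-1}',Y_{tL}')'$, $t=1,\dots,m$. Multiply it on the right by an independent Haar orthogonal matrix. From the result, keep three disjoint batches $Z_1,Z_2,Z_3$ of $n+q$ columns each. Thinning removes the serial dependence of $X$, and the rotation makes arbitrary factor paths behave like independent Gaussian variables.

### 4.2 Embedding and factor removal

Let $U\in\mathbb R^{2N\times q}$ contain the $q$ leading left singular vectors of $Z_1$. Call vertex $i$ *retained* if rows $i$ and $N+i$ of $U$ both have squared norm at most $1/d$. At most $qd$ vertices are not retained.

For $a=2,3$, multiply $Z_a$ on the right by an orthonormal basis of the null space of $U'Z_a$, chosen as a function of $U'Z_a$. This regresses out the estimated factors and leaves $n$ residual vectors $z_t\in\mathbb R^{2N}$ in each batch.

### 4.3 Parameter estimation

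From the residuals of the second batch, compute
$$
\hat\Gamma_{ii}=\frac1n\sum_tz_{i,t}^2,\qquad \hat D_{ii}=\frac{\sum_tz_{N+i,t}z_{i,t}}{\sum_tz_{i,t}^2}.
$$
From those of the third, form $x_{j,t}=z_{j,t}/\hat\Gamma_{jj}$ and $y_{i,t}=z_{N+i,t}-\hat D_{ii}z_{i,t}$. For $2\le h\le k$, let
$$
\hat m_h=\frac1{Ndw^h}\binom nh^{-1}\sum_{i\ne j\ \text{retained}}\ \sum_{t_1<\dots<t_h}\ \prod_{l=1}^hy_{i,t_l}x_{j,t_l}.\tag{1}
$$
The inner sum is an elementary symmetric polynomial and takes $O(kn)$ operations per pair.

Write $P_k(x)=a_0+\sum_{h=2}^ka_hx^h$. The estimator of the spillover is
$$
\hat\tau=b\Big(a_0+\sum_{h=2}^ka_h\hat m_h\Big),\tag{2}
$$
truncated to $[0,b]$. For $k=1$ we set $\hat\tau=b/2$.

On $\mathcal P_s$ with $k\ge2s+1$, we instead fit a probability measure on $[0,1]$ with at most $s$ non-zero support points to $(\hat m_2,\dots,\hat m_{2s+1})$. The fit is by least squares over masses and locations on a grid of mesh $1/N$, and we report $b$ times the fitted mean. For $s=1$ and $\tau$ bounded away from zero, one can simply use $b\hat m_2^2/\hat m_3$.

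## 5 Asymptotic properties

All statements concern the setting of Section 3. The main result gives the limiting minimax risk for the spillover.

**Theorem 5.1.** *Let $T=d^{\gamma+o(1)}$, and suppose that for some integer $k\ge1$,*
$$
2-\frac2k<\gamma<2-\frac2{k+1}.\tag{3}
$$
*Then, for each fixed $s\ge1$,*
$$
\mathcal R(\tau,\mathcal P)\to\frac b{2k^2},\qquad
\mathcal R(\tau,\mathcal P_s)\to\begin{cases}b/(2k^2),&k\le2s,\\0,&k\ge2s+1.\end{cases}
$$
*The polynomial-time estimators of Section 4 attain these limits. If instead $\gamma\ge2$, then $\mathcal R(\tau,\mathcal P)\to0$.*

The first values of the limiting risk are as follows.

| Range of $\gamma$ | $(0,1)$ | $(1,4/3)$ | $(4/3,3/2)$ | $(3/2,8/5)$ | $(8/5,5/3)$ |
|---|---|---|---|---|---|
| Arbitrary weights | $b/2$ | $b/8$ | $b/18$ | $b/32$ | $b/50$ |
| At most two values | $b/2$ | $b/8$ | $b/18$ | $b/32$ | $0$ |
| Equal weights | $b/2$ | $b/8$ | $0$ | $0$ | $0$ |

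The theorem is an instance of a general formula for linear functionals of the weight distribution.

**Theorem 5.2.** *Let $T=d^{\gamma+o(1)}$ with $\gamma$ satisfying (3). For every fixed continuous $g$ on $[0,1]$,*
$$
\mathcal R\Big(\int g\,d\mu_\Phi,\ \mathcal P\Big)\to E_k(g).
$$

In this minimax sense, the data reveal $m_2,\dots,m_k$ and nothing else about $\mu_\Phi$. One consequence is that the network can be detected well before it can be measured.

**Corollary 5.3.** *Fix $\tau_0\in(0,b)$ and let $T=d^{\gamma+o(1)}$. Consider testing $W=0$ against $\tau\ge\tau_0$ within $\mathcal P$. The smallest achievable sum of worst-case error probabilities tends to $0$ if $\gamma>1$, and to $1$ if $0<\gamma<1$.*

The upper bounds follow from the consistency of (1).

**Proposition 5.4.** *Let $k\ge2$ and $T/(d^{2-2/k}\log^3N)\to\infty$. Then $\hat m_h-m_h\to0$ in probability for $2\le h\le k$, uniformly over $\mathcal P$.*

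The lower bounds rest on a comparison of VARs with random coefficients. Let $\Sigma(\Phi)$ be the diagonal matrix with entries $\max(1-\|\Phi_{i,:}\|^2,1/2)$. This choice prevents the marginal variances from revealing the row norms of $\Phi$.

**Proposition 5.5.** *Fix $k\ge1$. Let $\pi_0,\pi_1$ be probability measures on $[0,2w]$ with the same moments of orders $1,\dots,k$ and mean at most $b/N$. Draw all $N^2$ entries of $\Phi$ independently from $\pi_a$. Let $Q_a$ be the resulting marginal law of $(X_1,\dots,X_T)$, where $X$ is the stationary Gaussian VAR with parameters $(\Phi,\Sigma(\Phi))$, and $X=0$ if $\Phi$ is unstable. If $\log^2N\le T=o(d^2)$, then*
$$
\mathrm{TV}(Q_0,Q_1)\le C\left(\frac{T^{k+1}}{d^{2k}}\right)^{1/2}+o(1).
$$

Proposition 5.5 requires equal means, whereas we need different spillovers. A market factor removes that requirement.

**Proposition 5.6.** *Fix $k\ge1$, and let $T\ge\log^2N$ and $T^{k+1}/d^{2k}\to0$. Let $\mu_0,\mu_1$ be fixed probability measures on $[0,1]$ with the same moments of orders $2,\dots,k$, such that $\mu_0+\mu_1$ has at least $k$ atoms in $(0,1]$. There are priors $\Pi_0,\Pi_1$ on $\mathcal P$ such that:*

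1. *under $\Pi_a$, all edge weights lie in $w\,\mathrm{supp}(\mu_a)$, and $\int g\,d\mu_\Phi\to\int g\,d\mu_a$ in probability for every continuous $g$;*
2. *the TV distance between the two marginal laws of $(Y_1,\dots,Y_T)$ tends to zero.*

Up to conditioning on an event of probability tending to one, these priors use Erdős–Rényi graphs with independent weights. The innovation covariance is diagonal with entries $1-O(1/d)$, the loading vector is $\mathbf 1$, and the $f_t$ are independent standard normals.

**Remark 2.** Under these priors, all row sums of $\Phi$ equal $\tau+o_P(1)$ uniformly, by Bernstein's inequality. The spectral radius of a non-negative matrix lies between its smallest and largest row sums. The lower bounds of Theorem 5.1 therefore also apply to the spectral radius of $\Phi$.

**Remark 3.** The factor is responsible for these lower bounds. Under the same priors, $N^{-1/2}\mathbf 1'X_t$ satisfies an AR(1) equation with coefficient $\tau+o_P(1)$, up to a remainder of variance $O_P(1/d)$; see (11). If $X$ were observed, any $T\to\infty$ would distinguish priors with different spillovers.

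## 6 Discussion

A random network can be separated from a factor because the realised graph differs from its expectation. For equal weights $w_0$ and average degree $d_0$, the second and third power sums reveal $d_0w_0^2$ and $d_0w_0^3$, and together these determine $\tau=d_0w_0$. For unrestricted weights, no finite number of power sums suffices, and consistent estimation requires $d^{2-o(1)}$ observations.

The results are asymptotic, and we have not studied the estimator numerically. They leave open the transition at the exponents $\gamma=2-2/k$, as well as non-Gaussian innovations and signed weights. Condition (A2) excludes graphs made of dense blocks. The lower bounds use the fact that the innovation variances are unknown and may differ by $O(1/d)$, so we do not claim them when $\Sigma$ is known to be exactly proportional to the identity.

# Supplementary material

## S1 Theory

Auxiliary notation is local to each subsection.

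### S1.1 Proof of Lemma 2.1

Since $\mathcal T_k'(1)=k^2$, the polynomial $P_k$ has no linear term. Also $|P_k(x)-x|\le1/(2k^2)$ on $[0,1]$.

Let $x_l=\sin^2\{l\pi/(2k)\}$ for $0\le l\le k$, so that $\mathcal T_k(1-2x_l)=(-1)^l$. Differentiating the Lagrange interpolation formula gives $\frac{dP}{dx}(0)=\sum_lc_lP(x_l)$ for every $P$ of degree at most $k$, where
$$
c_0=-\sum_{l\ge1}\frac1{x_l},\qquad c_l=\frac1{x_l}\prod_{j\ge1,\,j\ne l}\frac{x_j}{x_j-x_l}\quad(l\ge1).
$$
Thus $c_l$ has sign $(-1)^{l+1}$. Taking $P=1$ and $P=\mathcal T_k(1-2x)$ gives $\sum c_l=0$ and $\sum|c_l|=2k^2$. Hence
$$
\mu_0=k^{-2}\sum_{l\text{ even}}|c_l|\delta_{x_l},\qquad \mu_1=k^{-2}\sum_{l\text{ odd}}|c_l|\delta_{x_l}
$$
are probability measures, and $\int P\,d(\mu_1-\mu_0)=k^{-2}\frac{dP}{dx}(0)$. This gives the stated moments. Finally, for any $P\in\mathcal V_k$,
$$
k^{-2}=\int(x-P)\,d(\mu_1-\mu_0)\le2\max_{[0,1]}|x-P(x)|.\qquad\blacksquare
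$$

### S1.2 Proof of Proposition 5.4

The assumptions give $n/d^{2-2/k}\to\infty$, and in particular $n/d\to\infty$. Put $\ell=1+\sqrt{N/n}$, so that $\ell^2=o(N/d)$. All bounds below are uniform over $\mathcal P$.

**Step 1: population covariances.** The absolute row and column sums of $\Phi$ are at most $\rho$. Therefore $\Gamma=\mathrm{cov}(X_t)=\sum_{h\ge0}\Phi^h\Sigma\Phi'^h$ has bounded absolute row sums.

For $i\ne j$, write $(M\tilde M)_{ij}=M_{ii}\tilde M_{ij}+\sum_{l\ne i}M_{il}\tilde M_{lj}$. Induction on the number of factors then bounds the off-diagonal entries of $\Phi^h\Sigma\Phi'^h$ by $C(2h+1)\rho^{2h}/d$. So the off-diagonal entries of $\Gamma$ and $\Phi\Gamma$ are $O(1/d)$, and $\|\Gamma^\circ\|_F^2\le CN/d$. By (A2) and Cauchy–Schwarz,
$$
\|W\Gamma^\circ\|_F^2\le\|W'W\|_F\,\|(\Gamma^\circ)^2\|_F\le C\delta_N^{1/2}N/d.\tag{4}
$$

Let $\Omega$ be the covariance of $(X_t',X_{t+1}')'$. This vector is obtained from $(X_t',\epsilon_{t+1}')'$ by a linear map with bounded norm and bounded inverse, so $cI\preceq\Omega\preceq CI$. In any row of $\Omega$, the entries belonging to other vertices are $O(1/d)$ and have bounded absolute sum. Their sum of squares is thus $O(1/d)$.

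**Step 2: reduction to independent samples.** The joint covariance of the $m$ thinned pairs of $X$ differs from $I_m\otimes\Omega$ by at most $Cm\sqrt N\rho^L=o(1)$ in Frobenius norm. By (F1), we may treat the pairs as independent. Their law is then unchanged by the rotation $O$, and the rotated pairs are independent of $O$.

The matrix of thinned common components has rank at most $q$. Write it as $\sqrt m\,GV'$, where $V\in\mathbb R^{m\times q}$ has orthonormal columns, and apply (F2) to the first $3(n+q)$ columns of $V'O$. At a cost of $o(1)$ in TV, all columns of the three batches are independent copies of
$$
z=Gf+\xi,\qquad f\sim\mathcal N(0,I_q),\quad \xi\sim\mathcal N(0,\Omega),
$$
with $f$ and $\xi$ independent. The column space of $G$ lies in that of $I_2\otimes\Lambda$. By (A4), the projection $P_G$ onto it has diagonal entries at most $C/N$.

**Step 3: the embedding controls factors of every strength.** We show that, with probability tending to one,
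$$
G'G\preceq C\ell\,(I+G'UU'G).\tag{5}
$$
Write $Z_1=GF+\Xi$, $M=P_GZ_1$ and $\Xi_\perp=(I-P_G)\Xi$. By (F3) and the law of large numbers, with probability tending to one,
$$
FF'\succeq\tfrac n2I,\qquad\|P_G\Xi\|^2\le Cn,\qquad\|\Xi\|^2\le Cn\ell^2,\qquad\|\Xi_\perp'\Xi_\perp-s_0I\|\le Cn\ell,
$$
where $s_0=\mathrm{tr}\{(I-P_G)\Omega\}$.

We have $Z_1'Z_1=M'M+\Xi_\perp'\Xi_\perp$ and $\mathrm{rk}(M)\le q$. So the $(q+1)$-th eigenvalue of $Z_1'Z_1$ is at most $s_0+Cn\ell$. If $Q$ projects onto the $q$ leading right singular vectors of $Z_1$, it follows that $\|M(I-Q)\|^2\le Cn\ell$.

Take $a\in\mathbb R^q$, and set $g=Ga$ and $u=F'(FF')^{-1}a$. Then $\|u\|^2\le2\|a\|^2/n$, and
$$
MQu-g=P_G\Xi u-M(I-Q)u
$$
has squared norm at most $C_1\ell\|a\|^2$. If $\|g\|^2\le4C_1\ell\|a\|^2$, then (5) holds in direction $a$. Otherwise, using $UU'Z_1=Z_1Q$,
$$
\tfrac12\|g\|^2\le g'MQu=g'UU'Z_1u\le\|U'g\|\,\|Z_1u\|.
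$$
In this case $\|Z_1u\|^2\le2\|g\|^2+C\ell^2\|a\|^2\le C\ell\|g\|^2$. Hence $\|g\|^2\le C\ell\|U'g\|^2$, which proves (5).

**Step 4: the residual covariance.** Condition on a first batch satisfying (5). By Gaussian regression, the residuals in the other two batches are independent $\mathcal N(0,\tilde\Omega)$, where $\tilde\Omega=\mathrm{cov}(z\mid U'z)$. Define
$$
B=\Omega U(U'\Omega U)^{-1},\qquad S=\mathrm{cov}(f\mid U'z)=\{I+G'U(U'\Omega U)^{-1}U'G\}^{-1}.
$$
We can write $z=BU'z+(I-BU')Gf+(I-BU')\xi$, and the last term is independent of $(f,U'z)$. Therefore $\tilde\Omega=\Omega+E$, where
$$
E=RR'-B(U'\Omega U)B',\qquad R=(I-BU')GS^{1/2}.
$$
By (5), $\|GS^{1/2}\|^2\le C\ell$. Since $\|B\|\le C$ and $\mathrm{rk}(E)\le2q$,
$$
\|E\|_F^2\le C\ell^2=o(N/d).\tag{6}
$$

Now let $a$ be a coordinate of a retained vertex. The bound on the rows of $U$ and the end of Step 1 give $\|B_{a,:}\|^2\le C/d$. The bound on the diagonal of $P_G$ gives $\|(GS^{1/2})_{a,:}\|^2\le C\ell/N\le C/d$. Moreover,
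$$
U'GSG'U=\mathrm{cov}(U'Gf\mid U'z)=\mathrm{cov}(U'\xi\mid U'z)\preceq CI.
$$
Thus $\|R_{a,:}\|^2\le C/d$, and every entry of $E$ between retained coordinates is $O(1/d)$.

**Step 5: bias.** For retained $i$, we have $\tilde\Omega_{ii}=\Gamma_{ii}+O(1/d)$ and $\tilde\Omega_{N+i,i}=D_{ii}\Gamma_{ii}+O(1/d)$. By Bernstein's inequality and a union bound, with probability tending to one,
$$
\max_{i\text{ retained}}\big(|\hat\Gamma_{ii}-\Gamma_{ii}|+|\hat D_{ii}-D_{ii}|\big)\le C\{\sqrt{(\log N)/n}+1/d\}=o(1).
$$
Condition on a second batch for which this holds. For distinct retained $i,j$, the covariance $c_{ij}=\mathrm{cov}(y_i,x_j)$ satisfies
$$
\hat\Gamma_{jj}c_{ij}=W_{ij}\Gamma_{jj}+(W\Gamma^\circ)_{ij}+(D_{ii}-\hat D_{ii})\Gamma_{ij}+E_{N+i,j}-\hat D_{ii}E_{ij}.
$$
From here on, sums run over such pairs. Steps 1 and 4, with (4) and (6), give
$$
\max|c_{ij}|\le C/d,\qquad\sum(c_{ij}-W_{ij})^2=o(N/d),\qquad\sum c_{ij}^2\le CN/d.
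$$
For $h\ge2$, Cauchy–Schwarz yields
$$
\Big|\sum c_{ij}^h-\sum W_{ij}^h\Big|\le Cd^{2-h}\sum|c_{ij}-W_{ij}|\,(|c_{ij}|+W_{ij})=o(Nd^{1-h}).
$$
At most $2qd^2$ edges meet a vertex that is not retained, and they contribute at most $2qd/N$ to $m_h$. So the conditional mean $\sum c_{ij}^h/(Ndw^h)$ of $\hat m_h$ equals $m_h+o(1)$.

**Step 6: variance.** Let $\Theta$ be the joint covariance of $(x,y)$ on retained vertices. Its entries are bounded, $\|\Theta\|\le C\ell$, and $\|\Theta\|_F^2\le CN$. By Isserlis' formula,
$$
\Psi_{ij,i'j'}:=\mathrm{cov}(y_ix_j,y_{i'}x_{j'})=\mathrm{cov}(y_i,y_{i'})\mathrm{cov}(x_j,x_{j'})+\mathrm{cov}(y_i,x_{j'})\mathrm{cov}(y_{i'},x_j).
$$
Hence $|\Psi_{ij,i'j'}|\le C$ and $\sum\Psi_{ij,i'j'}^2\le CN^2$. The Hoeffding decomposition of (1) gives the conditional variance
$$
\mathrm{var}(\hat m_h)=\frac1{(Ndw^h)^2}\sum_{l=1}^h\binom hl^2\binom nl^{-1}v_l,\qquad v_l=\sum(c_{ij}c_{i'j'})^{h-l}\Psi_{ij,i'j'}^l.
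$$
The term $v_1$ is the variance of the Gaussian quadratic form $\sum c_{ij}^{h-1}y_ix_j$, so
$$
v_1\le C\ell^2\sum c_{ij}^{2h-2}\le C\ell^2Nd^{3-2h}.
$$
For $l\ge2$, we have $v_l\le CN^2d^{2l-2h}$. Therefore
$$
\mathrm{var}(\hat m_h)\le C\frac{\ell^2d}{nN}+C\sum_{l=2}^h\Big(\frac{d^{2-2/l}}n\Big)^l\to0.
$$
Chebyshev's inequality completes the proof. $\blacksquare$

### S1.3 Proof of Proposition 5.5

Put $\Delta=\pi_1-\pi_0$ and $\pi_s=\pi_0+s\Delta$ for $s\in[0,1]$. Write $\mathbb E_s$ for expectation over $\Phi$ with independent $\pi_s$ entries. Let $\mathcal G$ be the event that all row and column sums of $\Phi$ are at most $\rho$. By Chernoff's inequality, $\mathcal G$ fails with probability at most $2Ne^{-cd}$, uniformly in $s$. On $\mathcal G$ we have $\|\Phi_{i,:}\|^2\le2w$, so the truncation in $\Sigma(\Phi)$ is inactive, even after one entry of a row is changed within $[0,2w]$.

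**Step 1: initial condition.** Start the VAR from $X_0\sim\mathcal N(0,I)$, and let $\Gamma_t=\mathrm{cov}(X_t)$. On $\mathcal G$, the stationary covariance $\Gamma$ satisfies $\Gamma_L-\Gamma=\Phi^L(I-\Gamma)\Phi'^L$, which has Frobenius norm $o(1)$. By (F1) and the Markov property, the path after time $L$ is within $o(1)$ in TV of a stationary path.

Since $T+L\le3T$, it suffices to prove the bound for this initial condition, with $T+L$ renamed $T$. Let $P_\Phi$ be the law of $(X_0,\dots,X_T)$, let $\mathbb E_\Phi$ be its expectation, and redefine $Q_s=\mathbb E_sP_\Phi$.

**Step 2: interpolation.** Let $\mathcal L_{ij}(u)$ be the likelihood ratio, with respect to $P_\Phi$, of the model in which $\Phi_{ij}$ is replaced by $u$ and $\Sigma(\Phi)$ is updated accordingly. Put $R_{ij}=\int\mathcal L_{ij}(u)\,\Delta(du)$. Differentiating the product measure gives
$$
\frac{dQ_s}{ds}=\mathbb E_s\Big[\sum_{i,j}R_{ij}\,P_\Phi\Big].
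$$
Since $\mathbb E_\Phi|R_{ij}|\le2$ for every $\Phi$, Cauchy–Schwarz on $\mathcal G$ yields
$$
\mathrm{TV}(Q_0,Q_1)\le\sup_s\Big\{\mathbb E_s\Big[1_{\mathcal G}\,\mathbb E_\Phi\Big(\sum_{i,j}R_{ij}\Big)^2\Big]\Big\}^{1/2}+CN^3e^{-cd}.\tag{7}
$$
The likelihood factorises over the rows of $\Phi$. For $i\ne i'$, the product $\mathcal L_{ij}(u)\mathcal L_{i'l}(v)$ is therefore itself a likelihood ratio and has mean one. As $\Delta$ has total mass zero, $\mathbb E_\Phi R_{ij}R_{i'l}=0$. Only pairs of entries in the same row contribute to (7).

**Step 3: covariance bounds.** Fix $\Phi\in\mathcal G$. The choice of $\Sigma(\Phi)$ gives
$$
\Gamma_{t+1}-I=\Phi(\Gamma_t-I)\Phi'+(\Phi\Phi')^\circ.
$$
Define the non-negative matrices
$$
H=\sum_{g\ge0}\Phi^g(\Phi\Phi')^\circ\Phi'^g,\qquad K=\sum_{h\ge0}\Phi^h(I+H)-I.
$$
Both have bounded row and column sums, and $0\le\Gamma_t-I\le H$ entrywise.

Fix $i,j,l$, not necessarily distinct, and put
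$$
\sigma^2=1-\|\Phi_{i,:}\|^2,\qquad\beta_1=\Phi_{ij},\qquad\beta_2=\Phi_{il}.
$$
Let $S$ be the $3T\times3T$ covariance under $P_\Phi$ of the vectors $\zeta_t=(\epsilon_{i,t},X_{j,t-1},X_{l,t-1})'$, $1\le t\le T$. Set
$$
S_0=I_T\otimes\mathrm{diag}(\sigma^2,1,1),\qquad\eta_{ijl}=\|S-S_0\|+\beta_1+\beta_2.
$$
For $h\ge0$ we have $\mathrm{cov}(X_{t+h},X_t)=\Phi^h\Gamma_t$ and $\mathrm{cov}(X_{j,t+h},\epsilon_{i,t})=\sigma^2(\Phi^h)_{ji}$. Bounding spectral norms by absolute row sums shows that $\|S\|\le C$ and $\eta_{ijl}\le C$ for all triples. For distinct $i,j,l$ it also gives
$$
\|S-S_0\|\le C(K_{ji}+K_{li}+K_{jl}+K_{lj}+K_{jj}+K_{ll}).
$$
There are $O(N^2)$ triples with a repeated index, so
$$
\sum_{i,j,l}\eta_{ijl}\le CN^2(1+\mathrm{tr}\,K).\tag{8}
$$

**Step 4: two entries of one row.** We claim that
$$
|\mathbb E_\Phi R_{ij}R_{il}|\le C\eta_{ijl}\,\frac{T^{k+1}}{N^2d^{2k}}.\tag{9}
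$$
Put $\sigma_1^2=\sigma^2+\beta_1^2-u^2$ and $\sigma_2^2=\sigma^2+\beta_2^2-v^2$. Then
$$
\mathcal L_{ij}(u)=\prod_{t=1}^T\frac{\sigma}{\sigma_1}\exp\Big[\frac{\epsilon_{i,t}^2}{2\sigma^2}-\frac{\{\epsilon_{i,t}-(u-\beta_1)X_{j,t-1}\}^2}{2\sigma_1^2}\Big],
$$
and likewise for $\mathcal L_{il}(v)$. These formulae define likelihood ratios for all small real $u$ and $v$.

The exponent of the product is $-\frac12\sum_t\zeta_t'M\zeta_t$. Here $M$ is a symmetric $3\times3$ matrix, analytic in $(u,v,\beta_1,\beta_2)$ near zero, with $\|M\|\le C(|u|+|v|+w)$. Choose a small constant $c_1$ such that $\|S(I_T\otimes M)\|$ and $\|S_0(I_T\otimes M)\|$ are at most $1/2$ for all complex $|u|,|v|\le c_1$ and all $\beta_1,\beta_2\in[0,2w]$. For real $u,v$ in this range, Gaussian integration gives $\mathbb E_\Phi\mathcal L_{ij}(u)\mathcal L_{il}(v)=e^{F(u,v)}$, where
$$
F(u,v)=-\frac T2\log\frac{\sigma_1^2}{\sigma^2}-\frac T2\log\frac{\sigma_2^2}{\sigma^2}-\frac12\mathrm{tr}\log\{I+S(I_T\otimes M)\}.
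$$
This function is analytic on the bidisc $|u|,|v|\le c_1$, and it has two useful properties.

First, $F(\beta_1,v)=F(u,\beta_2)=0$. For real arguments this says that a likelihood ratio has mean one, and it extends to complex arguments by analyticity.

Second, $F$ vanishes identically if $(S,\beta_1,\beta_2)$ is replaced by $(S_0,0,0)$ with $\sigma^2$ held fixed. Indeed, under covariance $S_0$ the two products are conditionally independent given $(\epsilon_{i,t})_t$. Each has conditional mean one, because the convolution of $\mathcal N(0,\sigma^2-u^2)$ and $\mathcal N(0,u^2)$ is $\mathcal N(0,\sigma^2)$.

Now move along the segment from $(S_0,0,0)$ to $(S,\beta_1,\beta_2)$. For a $3T\times3T$ matrix $B$ with $\|B\|\le1/2$, the derivative of $\mathrm{tr}\log(I+B)$ is $\mathrm{tr}\{(I+B)^{-1}\dot B\}$, whose modulus is at most $6T\|\dot B\|$. The second property therefore gives $|F|\le CT\eta_{ijl}$ on the bidisc.

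By the first property, $F/\{(u-\beta_1)(v-\beta_2)\}$ is analytic. The maximum principle then gives
$$
|F(u,v)|\le CT\eta_{ijl}\,|u-\beta_1|\,|v-\beta_2|.
$$
Our assumptions imply $4w\le T^{-1/2}\le c_1$. For $|u|,|v|\le T^{-1/2}$ we obtain $|F|\le C\eta_{ijl}\le C$, and hence $|e^F-1|\le C\eta_{ijl}$. By Cauchy's estimate, the coefficient of $u^hv^{h'}$ in $e^F-1$ has modulus at most $C\eta_{ijl}T^{(h+h')/2}$.

Finally, $\int u^h\Delta(du)$ vanishes for $h\le k$, and has modulus at most $(2b/N)(2w)^{h-1}$ for $h>k$. Integrating the power series against $\Delta\otimes\Delta$ yields
$$
|\mathbb E_\Phi R_{ij}R_{il}|\le C\eta_{ijl}\Big\{\frac1N\sum_{h>k}T^{h/2}(2w)^{h-1}\Big\}^2.
$$
Since $2w\sqrt T\le1/2$, this proves (9).

**Step 5: counting walks.** It remains to show that
$$
\mathbb E_s[1_{\mathcal G}\,\mathrm{tr}\,K]\le C.\tag{10}
$$
We have
$$
\mathrm{tr}\,K=\sum_{h\ge1}\mathrm{tr}\,\Phi^h+\sum_{h,g\ge0}\mathrm{tr}\{\Phi^{h+g}(\Phi\Phi')^\circ\Phi'^g\}.
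$$
Give a step from $i$ to $j$ the weight $\Phi_{ij}$. A trace in the first sum adds the weights of closed walks of length $\lambda=h$. A trace in the second adds the weights of pairs of walks of total length $\lambda=h+2g+2$, with a common start, a common end and different penultimate vertices. At most $\lambda+1$ traces have length $\lambda$.

Traverse the walk, or the first walk and then the second. Call a step *fresh* if its ordered pair of vertices has not been used before. Call it *closing* if it is fresh and ends at a vertex already visited. Without a closing step, distinct pairs would have distinct endpoints, all different from the start. That is impossible in both types of configuration, so each contains a closing step.

The expected weight of a configuration is at most a product of $b/N$ for each fresh step and $2w$ for each other step. Summing over the endpoint of one step therefore contributes at most $b+2\lambda w$. A step required to be closing contributes at most $\lambda/N$. There are $N$ starting vertices and $\lambda$ positions for the closing step. For $\lambda\le L$, each trace thus has expectation at most
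$$
\lambda^2(b+2\lambda w)^{\lambda-1}\le\lambda^2\rho^{\lambda-1}.
$$
For $\lambda>L$, each trace is at most $N\rho^\lambda$ on $\mathcal G$. Summing over $\lambda$ proves (10).

Substituting (8), (9) and (10) into (7) proves the proposition. $\blacksquare$

### S1.4 Proof of Proposition 5.6

The assumptions imply $T=o(d^2)$. By symmetry, suppose that the mean of $\mu_1$ is at least that of $\mu_0$.

**Step 1: exact moment matching after a shift.** Set
$$
p=\Big(1-\frac1{\log N}\Big)\frac dN,\qquad\varepsilon=p\int x\,d(\mu_1-\mu_0)\in[0,p].
$$
Start from $\nu_a=(1-p)\delta_0+p\mu_a$, and let $\nu_0^+$ denote $\nu_0$ translated by $\varepsilon$. The moments of orders $1,\dots,k$ of $\nu_1$ and $\nu_0^+$ differ by $O(p^2)$.

Choose distinct atoms $x_1,\dots,x_k\in(0,1]$ of $\mu_0+\mu_1$. For each $l$, transfer a signed mass $t_l$ from $0$ to $x_l$ in one of the measures $\nu_a$ having that atom. This changes the difference of the $h$-th moments by $t_l\{\pm x_l^h+O(p)\}$, where the sign depends only on $l$. The matrix $(x_l^h)_{h,l=1}^k$ is invertible, so a choice with $t_l=O(p^2)$ makes all $k$ moments agree exactly.

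Each chosen atom has mass at least $cp$, so the adjusted $\nu_a$ are still probability measures. They give $(0,1]$ mass at most $p+O(p^2)\le\{1-1/(2\log N)\}d/N$.

**Step 2: the priors.** Under $\Pi_a$, let all $\Phi_{ij}/w$ be independent with law $\nu_a$. Take $\Lambda=\mathbf 1$ and independent standard normal $f_t$. Under $\Pi_1$, set $\Sigma=\Sigma(\Phi)$. Under $\Pi_0$, set
$$
\Sigma=\Sigma(\Phi_+),\qquad\Phi_+=\Phi+w\varepsilon\mathbf 1\mathbf 1'.
$$
By Remark 1, each prior gives $\mathcal P$ probability tending to one. Conditioning on $\mathcal P$ therefore changes it by $o(1)$ in TV, and we may calculate without conditioning.

On $\mathcal P$,
$$
\int g\,d\mu_\Phi=g(0)+\frac1{Nd}\sum_{i\ne j}\{g(\Phi_{ij}/w)-g(0)\}.
$$
The right side has mean tending to $\int g\,d\mu_a$ and variance $O\{1/(Nd)\}$. This proves the first assertion.

The entries of $\Phi_+$ under $\Pi_0$ and those of $\Phi$ under $\Pi_1$ satisfy the assumptions of Proposition 5.5. Adding the same independent factor to both processes cannot increase their TV distance. It remains to show that, under $\Pi_0$, replacing $\Phi$ by $\Phi_+$ with $\Sigma$ held fixed changes the law of $Y$ by $o(1)$.

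**Step 3: the factor hides the shift.** Let $e=\mathbf 1/\sqrt N$, $\theta=N\,\mathbb E\Phi_{11}$ and $\beta=Nw\varepsilon$. Then $\Phi_+=\Phi+\beta ee'$ and $\theta+\beta\le b$. Each row and column sum of $\Phi$ has variance at most $bw$, so
$$
\upsilon:=\|\Phi e-\theta e\|+\|\Phi'e-\theta e\|+d^{-1/2}=O_P(d^{-1/2}).\tag{11}
$$
Condition on a matrix $\Phi$ for which all row and column sums of $\Phi_+$ are at most $\rho$. This event has probability tending to one, and on it $\|\Sigma-I\|\le C/d$.

For complex $z$ with $|z|=1$, put $H=(I-z\Phi)^{-1}$ and $H_+=(I-z\Phi_+)^{-1}$. Both have bounded norm, and
$$
He=\frac{e+zH(\Phi e-\theta e)}{1-z\theta}.
$$
Analogous identities hold for $H_+$ and for the adjoints $H^*$ and $H_+^*$. Thus each of these matrices, and also $\Sigma$, maps $e$ to a bounded multiple of $e$ plus a vector of norm $O(\upsilon)$. The same is true of any product of at most three of them.

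The two spectral densities of $X$, multiplied by $2\pi$, are $S=H\Sigma H^*$ and $S_+=H_+\Sigma H_+^*$. Since $H_+-H=z\beta H_+ee'H$,
$$
S_+-S=z\beta\,(H_+e)(H_+\Sigma H^*e)^*+\bar z\beta\,(H\Sigma H^*e)(H_+e)^*.
$$
The factor adds $Nee'$ to both. Let $J=(I+Nee')^{-1/2}$. Then $\|J\|\le1$ and $\|Je\|\le N^{-1/2}\le\upsilon$. So $J$ maps each vector in the last display to one of norm $O(\upsilon)$, and
$$
\|J(S_+-S)J\|_F\le C\upsilon^2\qquad\text{uniformly in }z.
$$

Since $S\succeq I/8$, we have $J(S+Nee')J\succeq I/8$. The covariance matrix of $(JY_1,\dots,JY_T)$ under $\Phi$ is therefore at least $I/8$. By Parseval's identity, it differs from the covariance under $\Phi_+$ by at most $C\sqrt T\upsilon^2$ in Frobenius norm.

As $J$ is invertible, (F1) and (11) bound the conditional TV distance by $O_P(\sqrt T/d)=o_P(1)$. Since TV is at most one, averaging over $\Phi$ proves the second assertion. $\blacksquare$

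### S1.5 Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

Under (3), the sample size condition of Proposition 5.6 holds, and so does that of Proposition 5.4 when $k\ge2$.

**Theorem 5.2, upper bound.** Let $P=a_0+\sum_{h=2}^ka_hx^h$ attain $E_k(g)$. Use the estimator $a_0+\sum_ha_h\hat m_h$, truncated to the range of $g$. Its error is bounded, and is at most
$$
E_k(g)+\sum_{h=2}^k|a_h|\,|\hat m_h-m_h|.
$$
By Proposition 5.4, its maximal risk is at most $E_k(g)+o(1)$.

**Theorem 5.2, lower bound.** Let $\mu_0,\mu_1$ be as in Proposition 5.6, and put $g_a=\int g\,d\mu_a$. Every estimator satisfies $|\hat\psi-g_0|+|\hat\psi-g_1|\ge|g_1-g_0|$. Integrate this inequality against the minimum of the two marginal densities of the data, whose total mass tends to one. Since the functional is bounded and converges in probability to $g_a$ under $\Pi_a$,
$$
\liminf\mathcal R\Big(\int g\,d\mu_\Phi,\ \mathcal C\Big)\ge\tfrac12|g_1-g_0|\tag{12}
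$$
for any class $\mathcal C$ supporting both priors.

Suppose that $E_k(g)>0$. The Hahn–Banach and Riesz theorems give a signed measure of total variation one that annihilates $\mathcal V_k$ and integrates $g$ to $E_k(g)$. Since $1\in\mathcal V_k$, it equals $(\mu_1-\mu_0)/2$ for probability measures with equal moments of orders $2,\dots,k$.

To supply the required atoms, mix each measure with weight $\eta>0$ with the uniform law on $\{1/k,2/k,\dots,1\}$. Then (12) gives the lower bound $(1-\eta)E_k(g)$. Letting $\eta\downarrow0$ proves Theorem 5.2.

**Theorem 5.1.** Theorem 5.2 with $g(x)=bx$ and Lemma 2.1 give the limit on $\mathcal P$, attained by (2). If $\gamma\ge2$, the upper bound $b/(2k^2)$ holds for every fixed $k$, so the risk tends to zero.

If $k\le2s$, each measure in Lemma 2.1 has at most $s$ non-zero support points, and together they have $k$. The corresponding priors are supported on $\mathcal P_s$, so (12) gives the lower bound $b/(2k^2)$. The upper bound is inherited from $\mathcal P$.

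Let $k\ge2s+1$. The probability measures on $[0,1]$ with at most $s$ non-zero support points form a weakly compact set. On this set, the continuous map $\mu\mapsto(m_2,\dots,m_{2s+1})$ is injective. Indeed, if $\mu$ and $\tilde\mu$ have the same image, then the signed measure $x^2(\mu-\tilde\mu)$ has at most $2s$ atoms and annihilates all polynomials of degree below $2s$. It is therefore zero, so $\mu$ and $\tilde\mu$ agree on $(0,1]$ and hence everywhere.

By compactness, $m_1$ is a uniformly continuous function of $(m_2,\dots,m_{2s+1})$ on this set. The fitted moment vector of Section 4.3 is within $C\max_h|\hat m_h-m_h|+C/N$ of the true one. Proposition 5.4 now gives uniform consistency, and the risk tends to zero because the loss is bounded.

**Corollary 5.3.** Under the null, $m_2=0$. Under the alternative, $m_2\ge m_1^2\ge(\tau_0/b)^2$. For $\gamma>1$, Proposition 5.4 with $k=2$ shows that rejecting when $\hat m_2>(\tau_0/b)^2/2$ has vanishing error probabilities.

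For $0<\gamma<1$, apply Proposition 5.6 with $k=1$, $\mu_0=\delta_0$ and $\mu_1=\delta_1$. Then $W=0$ under $\Pi_0$, while $\tau\to b$ in probability under $\Pi_1$. The TV distance between the two laws of the data tends to zero, so the sum of the worst-case error probabilities of any test is at least $1-o(1)$. $\blacksquare$
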